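\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Wbar}{{\overline{W}}}
\newcommand{\E}{{\rm E}}
\newcommand{\ii}{{\rm i}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1}:}

\begin{document}

\title{\textbf{A complete asymptotic expansion for the average Cram\'er-von Mises change point statistic}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erlemann, Lockhart and Yao showed that the two-sample Cram\'er-von Mises statistic, averaged over all possible change points, has a weighted chi-square limit under the null hypothesis. We extend their theorem to a uniform asymptotic expansion of the distribution function, valid to every order in the sample size $n$. The error of the limit law is of exact order $1/n$. We give the $1/n$ term explicitly and show that the next term is $(\log n)/(60n^2)$ times the derivative of the limiting density. Although the statistic is discrete, no continuity correction appears at any order, and a local limit theorem holds on every polynomial scale. No such expansion exists for the maximal statistic.
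\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent and that we want to know whether their distribution changes at some unknown time. The null hypothesis, which is in force throughout this paper, is that they share one continuous distribution. For $1\le c<n$ write $F_c$, $G_{n-c}$ and $H_n$ for the empirical distribution functions of the observations up to time $c$, of those after time $c$, and of all of them. Put
$$
W_n(c)=\frac{c(n-c)}{n}\int\{F_c(x)-G_{n-c}(x)\}^2\,dH_n(x).
$$
These two-sample statistics \citep{anderson} may be combined as
$$
\Wbar_n=\frac1{n-1}\sum_{c=1}^{n-1}W_n(c)
\qquad\text{or}\qquad
W_{\max}=\max_{1\le c<n}W_n(c).
$$
\citet{ely}, who trace both statistics to \citet{picard} and \citet{bd}, recommend the average. Their main theorem is that
\begin{equation}\label{eq:ely}
\Wbar_n\Rightarrow\Wbar_\infty=\sum_{j,k\ge1}\lambda_{jk}Z_{jk}^2,
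\qquad \lambda_{jk}=\frac1{j(j+1)\pi^2k^2},
\end{equation}
with independent standard normal $Z_{jk}$. They assess the accuracy of this approximation by simulation. We know of no published rate of convergence in (\ref{eq:ely}).

Much more is known about quadratic statistics built from sums of independent terms. Expansions covering the one-sample Cram\'er-von Mises statistic, whose law is continuous, are in \citet{gotze} and \citet{bgz}. Errors of order $1/n$ are obtained by \citet{bg} and \citet{gz}, and sharp rates for degenerate U-statistics with three moments by \citet{liu5}. These results do not apply to $\Wbar_n$, which is a function of a random permutation. For linear rank statistics there are expansions with one or two correction terms; see \citet{does}, \citet{schneller}, and the characteristic function bound of \citet{vanzwet} for frequencies up to order $n^{3/2}$. The recent work of \citet{liu3} on doubly indexed permutation statistics concerns normal limits.

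We show that (\ref{eq:ely}) is the first term of a complete expansion. Three features of the result should be mentioned:
\begin{itemize}
\item The error can be made smaller than any power of $1/n$ using smooth correction terms. This is impossible for a rank statistic which takes only polynomially many values, such as Spearman's correlation or $W_n(c)$ itself.
\item The coefficient functions do not depend on $n$, and the first two are explicit.
\item Powers of $1/n$ are not enough. Change points near the ends of the sequence produce logarithms, beginning at order $n^{-2}\log n$.
\end{itemize}

Section~\ref{sec:null} states the expansion and the two results on characteristic functions from which it follows. Section~\ref{sec:level} gives consequences for the level of the test, and Section~\ref{sec:max} makes a comparison with $W_{\max}$. Section~\ref{sec:disc} is a short discussion. All proofs are in the Appendix.

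\section{Null limit theory}\label{sec:null}

Let $L(x)=P(\Wbar_\infty\le x)$ and
$$
M(z)=\E e^{z\Wbar_\infty}=\prod_{j,k\ge1}(1-2z\lambda_{jk})^{-1/2},\qquad \Re z<\pi^2 .
$$
The first correction involves a function $Q$ which is written out in (\ref{eq:Q}) below.

\begin{theorem}\label{th:main}
There are integers $d_r\ge0$ and real Schwartz functions $L_{rl}$, for $r\ge1$ and $0\le l\le d_r$, none depending on $n$, such that
$$
L_n^{[m]}(x)=L(x)+\sum_{r=1}^m\sum_{l=0}^{d_r}\frac{(\log n)^l}{n^r}L_{rl}(x)
$$
satisfies, for every $m\ge1$,
$$
\sup_x\left|P(\Wbar_n\le x)-L_n^{[m]}(x)\right|=o(n^{-m}).
$$
The expansion begins
\begin{equation}\label{eq:first}
P(\Wbar_n\le x)=L(x)+\frac{L_{10}(x)}{n}+\frac{\log n}{60\,n^2}L''(x)+O(n^{-2}),
\end{equation}
uniformly in $x$, where
$$
L_{10}(x)=\frac1{2\pi}\int_{-\infty}^\infty e^{-\ii tx}\,\frac{M(\ii t)Q(\ii t)}{-\ii t}\,dt .
$$
\end{theorem}

Two facts lie behind the theorem. The first is that the discreteness of $\Wbar_n$ cannot be seen at any polynomial frequency.

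\begin{theorem}\label{th:decay}
For every $\nu>0$ there are $C,\kappa>0$ such that, for $n\ge2$ and $|t|\le n^\nu$,
$$
\left|\E e^{\ii t\Wbar_n}\right|\le C\exp\left\{-\kappa\min\left(|t|^{1/2},n\right)\right\}.
$$
\end{theorem}

The second describes the low frequencies.

\begin{theorem}\label{th:cf}
There are integers $d_r\ge0$ and functions $Q_{rl}$, analytic and of polynomial growth on $\Re z<1$, real for real $z$ and zero at $0$, with the following property. For each $m\ge1$ there is a $C$ such that, for all real $t$ and $n\ge2$,
$$
\left|\E e^{\ii t\Wbar_n}-M(\ii t)\left\{1+\sum_{r=1}^m\sum_{l=0}^{d_r}\frac{(\log n)^l}{n^r}Q_{rl}(\ii t)\right\}\right|
\le\frac{(2+|t|)^C}{n^{m+1/2}} .
$$
We may take $d_1=0$ and $d_2=1$, with $Q_{10}=Q$ and $Q_{21}(z)=z^2/60$.
\end{theorem}

\subsection{The first correction}\label{sec:Q}

Let $f_j$ be the orthonormal Legendre polynomial of degree $j$ on $[0,1]$ and let $e_k(u)=\sqrt2\cos(\pi ku)$. We need the classical kernels of the Anderson-Darling and Cram\'er-von Mises statistics,
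\begin{align*}
A(s,s')&=-1-\log(s\vee s')-\log(1-s\wedge s')=\sum_{j\ge1}\frac{f_j(s)f_j(s')}{j(j+1)},\\
B(u,u')&=\frac13-u\vee u'+\frac{u^2+u'^2}{2}=\sum_{k\ge1}\frac{e_k(u)e_k(u')}{\pi^2k^2}.
\end{align*}
For points $\omega=(s,u)$ and $\omega'=(s',u')$ of the open unit square define
$$
K_z(\omega;\omega')=2zA(s,s')B(u,u')+\sum_{j,k\ge1}\frac{(2z\lambda_{jk})^2}{1-2z\lambda_{jk}}f_j(s)f_j(s')e_k(u)e_k(u').
$$
The series converges uniformly because $f_j^2\le2j+1$. Let $k_z(\omega)=K_z(\omega;\omega)$ and let
$$
k_z^\circ=k_z-\int k_z\,ds-\int k_z\,du+\int k_z\,d\omega
$$
be its doubly centred version. Then
\begin{equation}\label{eq:Q}
\begin{split}
Q(z)={}&\int k_z\,d\omega-\frac z6+\frac18\int (k_z^\circ)^2\,d\omega\\
&+\iint\left\{\frac{k_z(\omega)K_z(\omega;\omega')k_z(\omega')}8+\frac{K_z(\omega;\omega')^2}4+\frac{K_z(\omega;\omega')^3}{12}\right\}d\omega\,d\omega'\\
&-\frac14\int K_z(s,u;s,u')^2\,ds\,du\,du'-\frac14\int K_z(s,u;s',u)^2\,ds\,ds'\,du .
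\end{split}
\end{equation}
In particular $Q(z)=z/6+O(z^2)$, in agreement with the exact mean $1/6+1/(6n)$ which follows from \citet{anderson}.

\section{Level approximations}\label{sec:level}

Theorem~\ref{th:main} determines the error made by using the limit law and shows how to remove it. It also describes the law of $\Wbar_n$ on intervals far shorter than that error.

\begin{corollary}\label{cor}
As $n\to\infty$:
\begin{enumerate}
\item $n\sup_x|P(\Wbar_n\le x)-L(x)|\to\sup_x|L_{10}(x)|$, and this limit is positive.
\item Fix $m$. If $x_{n\alpha}$ is any solution of $L_n^{[m]}(x)=1-\alpha$ then
$P(\Wbar_n>x_{n\alpha})=\alpha+o(n^{-m})$, uniformly in $0<\alpha<1$.
\item Fix $\nu>0$. Uniformly in $x$ and in $n^{-\nu}\le\delta\le1$,
$$
\delta^{-1}P(x<\Wbar_n\le x+\delta)=L'(x)+O(\delta+n^{-1}).
$$
\end{enumerate}
\end{corollary}

\citet{ely} detected a small departure from uniformity in simulated asymptotic p-values at $n=200$, and suggested truncation of the series (\ref{eq:ely}) as a cause. The corollary shows that an error of order $1/n$ is present even with no truncation. We have not examined numerically how much of the observed departure it explains.

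\section{Comparison with $W_{\max}$}\label{sec:max}

Theorem~\ref{th:main} depends on averaging. Each $W_n(c)$ lives on a lattice, and the proof of Theorem~\ref{th:decay} exploits the way the span of that lattice varies with $c$. Maximizing has no such smoothing effect.

\begin{proposition}\label{prop}
Let $T$ be $W_{\max}$ or any one of the $W_n(c)$. Then every continuous function $\tilde L$ satisfies
$\sup_x|P(T\le x)-\tilde L(x)|\ge n^{-6}/2$.
\end{proposition}

\section{Discussion}\label{sec:disc}

One reason \citet{ely} give for preferring $\Wbar_n$ is that limit theory tends to be more accurate for quadratic statistics than for maxima. Theorem~\ref{th:main} and Proposition~\ref{prop} give a precise result in that direction: smooth approximations of arbitrary polynomial accuracy exist for the average and do not exist for the maximum.

Our results concern the null hypothesis only. The constants in the remainders are not explicit, and we have not determined the smallest possible $d_r$ for $r\ge3$. The value of $d_r$ for $r=1,2$ suggests $d_r=r-1$.

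\section*{Appendix}

Write $[n]=\{1,\ldots,n\}$. The ranks $R_1,\ldots,R_n$ form a uniform random permutation of $[n]$, and
\begin{equation}\label{eq:rank}
W_n(c)=\frac1{c(n-c)}\sum_{v=1}^{n-1}D(c,v)^2,\qquad
D(c,v)=\sum_{i\le c}\left\{1(R_i\le v)-\frac vn\right\}.
\end{equation}
The inequality of \citet{hoeffding63} for sampling without replacement gives $P(|D(c,v)|>x)\le2\exp\{-2x^2/\min(c,n-c)\}$. Minkowski's inequality then shows that
\begin{equation}\label{eq:moments}
\sup_n\E\Wbar_n^q<\infty\quad\text{for every }q\ge1 .
\end{equation}
The positive constants $C$ and $\kappa$ may change from line to line. Each proof is divided into steps, and auxiliary notation is local to its step unless it is recalled later.

\subsection*{Proof of Theorem~\ref{th:decay}}

We may assume that $\nu\ge3$ is an integer and that $n$ and $|t|$ are large. We condition so as to split the statistic into independent pieces. To each piece we apply symmetrization, a form of Weyl differencing used for quadratic statistics by \citet{gotze}.

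A \emph{block} with centre $c$ and width $4b$ is the set of times $\{c-2b+1,\ldots,c+2b\}$. Divide it into the pairs $\{c+1-a,c+a\}$, $1\le a\le2b$. For pair $a$ put $T_a=\{c+1-a,\ldots,c+a-1\}$. If its two ranks are $v_1<v_2$, put $U_a=\{v_1,\ldots,v_2-1\}$, and let $\sigma_a$ be $1$ or $-1$ according as $v_1$ comes first or second.

We always use disjoint blocks which lie in $[n/4,3n/4]$ and together contain at most $n/20$ times. Let $\mathcal F$ be generated by the ranks outside the blocks and by the unordered ranks of each pair. Given $\mathcal F$, all the $\sigma_a$ in all the blocks are independent fair signs.

\step{1} We have
\begin{equation}\label{eq:blocks}
\left|\E e^{\ii t\Wbar_n}\right|\le\E\prod_{\rm blocks}\rho,\qquad \rho=\{\E(\cos tV\mid\mathcal F)\}^{1/4},
\end{equation}
where, for each block and with $\sigma'$ an independent copy of $\sigma$,
$$
V=\sum_{a\le b<a'}q_{aa'}(\sigma_a-\sigma'_a)(\sigma_{a'}-\sigma'_{a'}),\qquad
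q_{aa'}=\frac{|U_a\cap U_{a'}|}{2(n-1)}\sum_{c'\in T_a}\frac1{c'(n-c')}.
$$

Indeed, $D(c',v)$ is an $\mathcal F$-measurable quantity plus the sum over all pairs of $\frac12\sigma_a1(c'\in T_a,v\in U_a)$. Sets $T_a$ from different blocks are disjoint. So by (\ref{eq:rank}), given $\mathcal F$, the statistic $\Wbar_n$ is a constant plus independent terms, one for each block. The term for a block is the sum of a function of $(\sigma_a)_{a\le b}$, a function of $(\sigma_{a'})_{a'>b}$, and $\sum_{a\le b<a'}q_{aa'}\sigma_a\sigma_{a'}$. Two applications of the Cauchy-Schwarz inequality remove the first two functions. They bound the fourth power of the modulus of the conditional characteristic function by $\E(e^{\ii tV}\mid\mathcal F)$, which proves (\ref{eq:blocks}). Note that each $\rho$ depends only on the ranks in its own block.

\step{2} Order the blocks, and let $\mathcal G$ be generated by the ranks in the blocks preceding a given one. In that block, for $a\le b<a'$ and integers $1\le h\le n/4$,
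$$
P(|U_a\cap U_{a'}|=h\mid\mathcal G)\ge\kappa/n .
$$

At most $n/20$ ranks have been used, and the four ranks in question are a random sample from the others. Give pair $a'$ one rank at most $n/4$ and one above $3n/4$. There are at least $(n/5-1)^2$ ways to do this. Give pair $a$ the ranks $v$ and $v+h$ with $n/4<v\le n/2$. There are at least $n/4-1-n/10$ ways to do this. Each choice gives $|U_a\cap U_{a'}|=h$ and has probability at least $n^{-4}$.

\step{3} The theorem holds for $|t|\le n^2/49$.

Take $b=\lfloor n/(7|t|^{1/2})\rfloor\ge n/(14|t|^{1/2})$, and use $\lfloor n/(80b)\rfloor\ge|t|^{1/2}/12-1$ blocks. Since $3n^2/16\le c'(n-c')\le n^2/4$ in the blocks,
$$
2a|U_a\cap U_{a'}|/n^3\le q_{aa'}\le6b/n^2 .
$$
Let $Y=t^2\E(V^2\mid\mathcal F)=4t^2\sum q_{aa'}^2$. The upper bound gives $Y\le144t^2b^4/n^4<1/14$. The lower bound and Step 2 show that $\E(Y\mid\mathcal G)$ is at least a constant multiple of $t^2b^4/n^4$, so $\E(Y\mid\mathcal G)\ge\kappa$.

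The fourth moment of a quadratic polynomial in fair signs is at most $81$ times its squared second moment \citep{bonami}. Therefore
$$
\rho^4\le1-Y/2+81Y^2/24\le1-Y/4,
$$
and $\E(\rho\mid\mathcal G)\le1-\kappa/16$. Conditioning successively in (\ref{eq:blocks}) gives the bound $C\exp(-\kappa|t|^{1/2})$.

\step{4} The theorem holds for $n^2/49<|t|\le n^\nu$.

Now take $b=1$. For the block with centre $c$, direct calculation gives
$$
\rho^4=1-\tfrac12\sin^2\{\pi|U_1\cap U_2|\alpha(c)\},\qquad
\alpha(c)=\frac{t}{\pi n(n-1)}\left(\frac1c+\frac1{n-c}\right).
$$
Let $\|\alpha\|$ denote distance to the nearest integer. For integers $H\ge2$,
$$
\frac1H\sum_{h=1}^H\sin^2(\pi h\alpha)\ge\kappa\min(1,H\|\alpha\|)^2 .
$$
If $H\|\alpha\|\le1$ this follows from $|\sin\pi h\alpha|\ge2h\|\alpha\|$ for $h\le H/2$. Otherwise it follows from $|\sum_{h\le H}\cos2\pi h\alpha|\le1/(2\|\alpha\|)$. So by Step 2, $\E(\rho\mid\mathcal G)$ is bounded away from $1$ whenever $n\|\alpha(c)\|$ is bounded away from $0$.

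We find many such centres by taking differences. On $[n/4,n/3]$ we have $c\le(n-c)/2$. Hence there are $\kappa_*,C_*>0$, depending only on $\nu$, such that on this interval
$$
\kappa_*|t|n^{-k-3}\le|\alpha^{(k)}|\le C_*|t|n^{-k-3},\qquad0\le k\le\nu .
$$
Let $k\ge0$ be the least integer with $C_*|t|n^{-k-3}\le1/2$. For large $n$ we have $k\le\nu$. Also $|t|n^{-k-3}\ge\kappa/n$, by minimality if $k\ge1$ and by $|t|>n^2/49$ if $k=0$. Every $k$th difference of $\alpha$ over consecutive integers in the interval therefore has modulus between $\kappa/n$ and $1/2$. It follows that among any $k+1$ such integers there is a $c$ with $\|\alpha(c)\|\ge2^{-k}\kappa/n$.

From these centres we can select a number of admissible blocks proportional to $n$. Successive conditioning in (\ref{eq:blocks}) gives the bound $e^{-\kappa n}$. This completes the proof of Theorem~\ref{th:decay}.

\subsection*{Proof of Theorem~\ref{th:cf}}

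Steps 1 to 4 give an expansion whose coefficients are finite sums depending on $n$. Steps 5 to 8 expand those sums, and Step 9 identifies the first terms. Throughout, $I_0,J_0,I_1,J_1,\ldots$ are independent, uniform on $[n]$, and independent of everything else.

\step{1} The statistic is the squared norm of a vector of linear rank statistics.

Put $w_c(i)=1(i\le c)-c/n$ and
$$
A_n(i,i')=\sum_{c=1}^{n-1}\frac{n\,w_c(i)w_c(i')}{c(n-c)},\qquad
B_n(v,v')=\frac1n\sum_{c=1}^{n-1}w_c(v)w_c(v').
$$
Since $D(c,v)=\sum_iw_c(i)w_v(R_i)$, we have $(n-1)\Wbar_n=\sum_{i,i'}A_n(i,i')B_n(R_i,R_{i'})$. With $h_n(i)=\sum_{c=i}^{n-1}1/c$, summation gives
\begin{equation}\label{eq:AB}
\begin{split}
A_n(i,i')&=h_n(i\vee i')+h_n(n+1-i\wedge i')-1+\frac1n,\\
B_n(v,v')&=B\left(\frac{v-1/2}n,\frac{v'-1/2}n\right)-\frac1{12n^2}.
\end{split}
\end{equation}

Define vectors $\delta_c$ by $\delta_c^\top x=x(c)-x(c+1)$, so that $\delta_c^\top w_{c'}=1(c=c')$. For positive $\mu_c$ the matrices $\sum_c\mu_c^{-1}w_cw_c^\top$ and $\sum_c\mu_c\delta_c\delta_c^\top$ are then inverse to each other on vectors with sum zero.

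If $\mu_c=c(n-c)$, the second matrix maps a polynomial of degree $j$ to one of degree $j$, multiplying the leading coefficient by $j(j+1)$. Being symmetric, it has as eigenvectors the polynomials $f_{jn}$ which are orthonormal for the uniform law on $[n]$. If $\mu_c=1$, its eigenvectors are $e_{kn}(v)=e_k\{(v-1/2)/n\}$, with eigenvalues $4\sin^2\{\pi k/(2n)\}$. For $1\le j,k<n$ set
$$
\lambda_{jkn}=\lambda_{jk}\chi_k(1/n),\qquad
\chi_k(\varepsilon)=\frac1{1-\varepsilon}\left\{\frac{\pi k\varepsilon/2}{\sin(\pi k\varepsilon/2)}\right\}^2,
$$
and let $\xi(i,v)$ be the vector with coordinates $\lambda_{jkn}^{1/2}f_{jn}(i)e_{kn}(v)$. We have shown that
$$
\langle\xi(i,v),\xi(i',v')\rangle=\frac n{n-1}A_n(i,i')B_n(v,v'),\qquad
\Wbar_n=\Big\|n^{-1/2}\sum_i\xi(i,R_i)\Big\|^2 .
$$
The array $\xi$ has zero row and column sums, and $\max\|\xi\|^2\le C\log n$. We also record that
\begin{equation}\label{eq:chi}
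2\lambda_{jk}\chi_k(\varepsilon)\le\tfrac12,\qquad|\chi_k^{(a)}(\varepsilon)|\le C_ak^a\qquad\text{for }0\le\varepsilon\le\frac1{k+1}.
\end{equation}

\step{2} Smooth functions of such vectors have expansions of every order.

In this step and the next, $\xi:[n]^2\to\mathbb R^d$ is any array with zero row and column sums. Let $S=n^{-1/2}\sum_i\xi(i,R_i)$, and let $G$ be an independent centred Gaussian vector with the covariance of $\xi(I_1,J_1)$. A \emph{moment form} of degree $k$ is a polynomial
$$
y\mapsto\E\prod_{l=1}^k\langle y,\xi(I_{\alpha(l)},J_{\beta(l)})\rangle,\qquad y\in\mathbb R^d,
$$
where $\alpha$ and $\beta$ are lists of labels. A finite linear combination of moment forms is \emph{universal} if its lists and coefficients do not depend on $n$, $d$ or $\xi$.

We claim that there are universal combinations $\mathcal K_b$, $b\ge1$, involving only the degrees $b+2,b,b-2,\ldots$, for which the following holds. Define $\mathcal P_b$ by the formal identity $\sum_{b\ge0}\varepsilon^b\mathcal P_b=\exp\sum_{b\ge1}\varepsilon^b\mathcal K_b$. For every $N$ there is a $C_N$ such that, if $\phi$ is smooth and its derivatives satisfy $\|\phi^{(k)}(x)\|\le\Lambda(1+\|x\|)^q$ as multilinear forms for $k\le C_N$, then
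\begin{equation}\label{eq:smooth}
\Big|\E\phi(S)-\sum_{b<N}n^{-b/2}\E\mathcal P_b(\nabla)\phi(G)\Big|
\le\frac{C_{N,q}\Lambda}{n^{N/2}}(1+\max\|\xi\|)^{C_N+q}\,\E(1+\|S\|)^q .
\end{equation}

The proof combines exchanges of ranks, as in \citet{bolthausen} and \citet{schneller}, with an iteration in the spirit of \citet{barbour}. Write $O_N$ for a quantity bounded by an expression like the right side of (\ref{eq:smooth}), uniformly in $0\le\tau\le1$. Put $S_\tau=\tau S+(1-\tau^2)^{1/2}G$, and let $\mathbb P_n$ be the empirical measure of the points $(i,R_i)$. A \emph{term} of degree $k$ is a quantity
$$
T=\E\int\phi^{(k)}(S_\tau)\big[\xi(i_{\alpha(1)},v_{\beta(1)}),\ldots,\xi(i_{\alpha(k)},v_{\beta(k)})\big]\prod_{a=1}^p\mathbb P_n(di_a,dv_a).
$$
Every term is $O_0$. Let $T^\circ=\E\mathcal M(\nabla)\phi(S_\tau)$, where $\mathcal M$ is the moment form with the same lists. Call a label \emph{linked} if it occurs in both lists. Both marginals of $\mathbb P_n$ are uniform, so $T=T^\circ$ when no label is linked.

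Otherwise take the first linked label, say $1$. Its integral is an average over $i_1$, with $v_1=R_{i_1}$. Introduce a further average over $i_0$, with $v_0=R_{i_0}$. For fixed $i_0,i_1$, exchanging $R_{i_0}$ and $R_{i_1}$ does not alter the law of the ranks. In terms of the signed measure
$$
\Delta=\delta_{(i_1,v_0)}+\delta_{(i_0,v_1)}-\delta_{(i_1,v_1)}-\delta_{(i_0,v_0)},
$$
the exchange has three effects, also when $i_0=i_1$. It replaces $v_1$ by $v_0$ in the arguments, each remaining $\mathbb P_n$ by $\mathbb P_n+\Delta/n$, and $S_\tau$ by $S_\tau+\tau n^{-1/2}\int\xi\,d\Delta$.

Apply Taylor's formula at $S_\tau$ and multiply out. The leading part is a term with one linked label fewer and the same $T^\circ$. Apart from an error $O_N$, every other part is a universal constant times a power of $\tau$ times $n^{-b/2}$, with $b\ge1$, times a term of degree $k+b-2e$. Here $e$ is the number of factors $\Delta/n$ chosen. Induction on $N$, and for fixed $N$ on the number of linked labels, gives
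\begin{equation}\label{eq:unlink}
T=T^\circ+\sum_{1\le b<N}n^{-b/2}\E\mathcal M_b(\tau,\nabla)\phi(S_\tau)+O_N .
\end{equation}
The $\mathcal M_b$ are universal, polynomial in $\tau$, independent of $N$, and involve only the degrees $k+b,k+b-2,\ldots$.

For $\tau<1$, Gaussian integration by parts gives
$$
\frac d{d\tau}\E\phi(S_\tau)=\sqrt n\,\E\int\phi'(S_\tau)[\xi]\,d\mathbb P_n-\tau\E\phi''(S_\tau)[\xi(I_1,J_1),\xi(I_1,J_1)].
$$
Make one exchange in the first expectation. The Taylor term of order zero vanishes because $\E\xi(I_1,J_0)=0$. For the Taylor term of order one, the leading part in (\ref{eq:unlink}) is
$$
\tau\E\phi''(S_\tau)\big[\xi(I_1,J_0),\ \xi(I_1,J_0)+\xi(I_0,J_1)-\xi(I_1,J_1)-\xi(I_0,J_0)\big].
$$
Since row and column sums vanish, this cancels the second expectation. The Taylor term of order $j$ has degree $j+1$ and carries the factor $n^{-(j-1)/2}$. So (\ref{eq:unlink}) yields
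\begin{equation}\label{eq:ode}
\frac d{d\tau}\E\phi(S_\tau)=\sum_{1\le b<N}n^{-b/2}\E\mathcal N_b(\tau,\nabla)\phi(S_\tau)+O_N,
\end{equation}
with universal $\mathcal N_b$ involving only the degrees $b+2,b,\ldots$.

Define $\mathcal P_b(\tau)$ by $\sum_b\varepsilon^b\mathcal P_b(\tau)=\exp\sum_b\varepsilon^b\int_\tau^1\mathcal N_b$, so that $\partial_\tau\mathcal P_b=-\sum_{a=1}^b\mathcal N_a\mathcal P_{b-a}$. Applying (\ref{eq:ode}) to the functions $\mathcal P_b(\tau,\nabla)\phi$ shows that
$$
\frac d{d\tau}\sum_{b<N}n^{-b/2}\E\mathcal P_b(\tau,\nabla)\phi(S_\tau)=O_N .
$$
Integration over $[0,1]$ proves (\ref{eq:smooth}), with $\mathcal K_b=\int_0^1\mathcal N_b\,d\tau$.

\step{3} Write $g=\langle y,\xi\rangle$, $m_k=\E g(I_1,J_1)^k$, and
$$
m'=\E\, g(I_1,J_1)^2g(I_1,J_2)^2,\qquad m''=\E\, g(I_1,J_1)^2g(I_2,J_1)^2 .
$$
Then
\begin{equation}\label{eq:P2}
\mathcal P_2(y)=\frac{m_2}2+\frac{m_4-3m'-3m''+3m_2^2}{24}+\frac{m_3^2}{72}.
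\end{equation}

To see this, fix the real array $g$ and repeat each row and column equally often, so that its size $n$ tends to infinity. This changes no moment form. The moments of $S=n^{-1/2}\sum_i g(i,R_i)$ stay bounded, since they converge to normal moments \citep{hoeffding51}. Applying (\ref{eq:smooth}) to powers of $S$ shows that the cumulant generating series of $S$ in a variable $x$ is, coefficient by coefficient,
$$
m_2x^2/2+n^{-1/2}\mathcal K_1(xy)+n^{-1}\mathcal K_2(xy)+O(n^{-3/2}).
$$
By the bounds on degrees only four cumulants are needed.

Using the zero row and column sums, we find $\E S=0$, $\E S^2=nm_2/(n-1)$ and $\E S^3=n^{3/2}m_3/\{(n-1)(n-2)\}$. In $n^2\E S^4$, the quadruples of times with multiplicities $(4)$, $(2,2)$ and $(2,1,1)$ contribute respectively
$$
nm_4,\qquad3(n^2+n)m_2^2-3n(m'+m'')+O(1),\qquad6nm_2^2+O(1),
$$
and the others contribute $O(1)$. The fourth cumulant is thus $(m_4-3m'-3m''+3m_2^2)/n+O(n^{-2})$, in agreement with the coefficient in \citet{schneller}. Now (\ref{eq:P2}) follows from $\mathcal P_2=\mathcal K_2+\mathcal K_1^2/2$.

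\step{4} Return to the array $\xi$ of Step 1. For $\Re z\le1$ put
\begin{align*}
\ell_n(z)&=-\frac12\sum_{j,k<n}\log(1-2z\lambda_{jkn}),\\
K_{n,z}(i,v;i',v')&=\sum_{j,k<n}\frac{2z\lambda_{jkn}}{1-2z\lambda_{jkn}}f_{jn}(i)f_{jn}(i')e_{kn}(v)e_{kn}(v').
\end{align*}
By (\ref{eq:chi}) the denominators have real part at least $1/2$. We claim that
\begin{equation}\label{eq:diagrams}
\Big|\E e^{\ii t\Wbar_n}-e^{\ell_n(\ii t)}\sum_{r=0}^mn^{-r}\mathcal D_{rn}(\ii t)\Big|\le\frac{(2+|t|)^C}{n^{m+1/2}},
\end{equation}
where $\mathcal D_{0n}=1$ and each $\mathcal D_{rn}(z)$ is a fixed finite linear combination of expectations of products of factors $K_{n,z}(I_a,J_b;I_{a'},J_{b'})$.

Apply (\ref{eq:smooth}) with $N=2m+2$ and $\phi(x)=e^{z\|x\|^2}$, $z=\ii t$. Here $\|\phi^{(k)}(x)\|\le C_k(1+|t|)^k(1+\|x\|)^k$. So (\ref{eq:moments}) and $\max\|\xi\|^2\le C\log n$ give the stated error. If $\Sigma$ is the diagonal matrix of the $\lambda_{jkn}$, then
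$$
\E\phi(G+x)=e^{\ell_n(z)}\exp\{z\,x^\top(1-2z\Sigma)^{-1}x\}.
$$
Differentiate at $x=0$. Moment forms of odd degree contribute nothing, which removes all odd $b$. A form of even degree contributes $e^{\ell_n(z)}$ times a sum over the pairings of its factors, each pair being replaced by $K_{n,z}$. This proves (\ref{eq:diagrams}), with $\mathcal D_{rn}$ arising from $\mathcal P_{2r}$.

\medskip

The next steps need some terminology. Let $\theta$ be a parameter consisting of $z$, with $\Re z\le1$, and a fixed number of positive integers $j,k,\ldots$. Write $O_\theta(x)$ for a quantity bounded by $(2+|z|+j+k+\cdots)^Cx$, where $C$ is free of $\theta$, of $n\ge2$, and of any index in $[n]$.

A sequence $x_n(\theta)$ is \emph{expandable} if, for each $m$, it equals $O_\theta(n^{-m})$ plus a finite sum of terms
$$
n^{-r}(\log n)^l\,c_{rl}(\theta),\qquad c_{rl}(\theta)=O_\theta(1).
$$
Here $r,l\ge0$ are integers ranging over a set free of $\theta$. The coefficients with $r<m$ are unique.

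An array $u_n(i)=u_n(i;\theta)$, $i\in[n]$, is \emph{left regular} if, for each $m$ and for $i\le3n/4$, it equals $O_\theta(n^{-m})$ plus a finite sum of terms
$$
n^{-r}(\log n)^l\,h(i)\,g_\theta(i/n).
$$
Here $h(1),h(2),\ldots$ is an expandable sequence, only $g_\theta$ depends on $\theta$, and the norm of $g_\theta$ in $C^m[0,3/4]$ is $O_\theta(1)$. The array is \emph{regular} if both $u_n(i)$ and $u_n(n+1-i)$ are left regular. All three classes are closed under sums and products; logarithms in remainders are absorbed by starting from $m+1$.

\step{5} The arrays $h_n(i)$, $e_{kn}(i)$ and $f_{jn}(i)$ are regular, where $f_{jn}=0$ for $j\ge n$.

For $e_{kn}$ this is Taylor's formula. The harmonic numbers are expandable. So $h_n(i)=\sum_{c<n}c^{-1}-\sum_{c<i}c^{-1}$ is left regular. The same is true of $h_n(n+1-i)$, on expanding $\sum_{c\le n-i}c^{-1}$ in terms of $n-i=n(1-i/n)\ge n/4$.

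For $f_{jn}$ we use the recurrence of the discrete Chebyshev polynomials \citep{gautschi}. Define $q_0=1$, $q_1=2x$ and
$$
q_{l+1}=2xq_l-\gamma_lq_{l-1},\qquad\gamma_l=\frac{4l^2(1-l^2\varepsilon^2)}{4l^2-1}.
$$
Then $f_{jn}(i)$ is the value of $q_j(\gamma_1\cdots\gamma_j)^{-1/2}$ at $\varepsilon=1/n$ and $x=2i/n-1-1/n$.

Let $x\in[-1,1]$ and let $\varepsilon$ be complex with $|\varepsilon|\le1/(2j^2)$. Then $|\gamma_l-1|\le2/(3l^2)$ for $l\le j$, so $(\gamma_1\cdots\gamma_j)^{-1/2}$ is analytic and uniformly bounded. The Chebyshev polynomials of the second kind satisfy $|\mathsf U_l(x)|\le l+1$, and
$$
q_l=\mathsf U_l+\sum_{a=1}^{l-1}(1-\gamma_a)\mathsf U_{l-1-a}\,q_{a-1}.
$$
Induction gives $|q_l|\le(l+1)^2$ for $l\le j$. Use Cauchy's estimates in $\varepsilon$, and in $x$ use Markov's inequality $\|q'\|_\infty\le j^2\|q\|_\infty$ for polynomials of degree at most $j$ on $[-1,1]$. Every fixed mixed derivative of $q_j(\gamma_1\cdots\gamma_j)^{-1/2}$ is then $O_\theta(1)$ for $|\varepsilon|\le1/(4j^2)$.

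For $n\ge4j^2$, Taylor's formula about $(x,\varepsilon)=(2i/n-1,0)$ gives the required representation. It remains valid for $n<4j^2$, because then $|f_{jn}|\le\sqrt n$ and $n^m=O_\theta(1)$. Finally $f_{jn}(n+1-i)=(-1)^jf_{jn}(i)$.

\step{6} If $u_n^1,\ldots,u_n^p$ are regular then
$$
Z_n=n^{-p}\sum_{1\le i_1<\cdots<i_p\le n}u_n^1(i_1)\cdots u_n^p(i_p)
$$
is expandable.

We first show that $n^{-1}\sum_{c\le i}u_n(c)$ is left regular when $u_n$ is. Fix $m$, and take a representation of $u_n$ of order $N=3m+2$. It suffices to treat $h(c)g_\theta(c/n)$. Split $g_\theta$ into its Taylor polynomial of degree $N-1$ at $0$ and a remainder $\tilde g$, so that $\tilde g^{(a)}(s)=O_\theta(s^{N-a})$ for $a\le N$. A monomial in the polynomial contributes a multiple of
$$
(i/n)^{a+1}\cdot i^{-a-1}\sum_{c\le i}c^ah(c),
$$
and the second factor is expandable in $i$ by the Euler-Maclaurin formula.

In the part containing $\tilde g$, write $h(c)$ as $O(c^{-m})$ plus a combination of the $c^{-a}(\log c)^b$ with $a\le m$. The error contributes $O_\theta(n^{-m})$. Put $c=ns$ in the other terms. They become powers of $1/n$ and $\log n$ times Riemann sums over $[0,i/n]$ of functions $s^{-a}(\log s)^b\tilde g(s)$. These functions have $C^{2m+1}$ norm $O_\theta(1)$. The Euler-Maclaurin formula expands their Riemann sums in powers of $1/n$, with error $O_\theta(n^{-m})$ and with coefficients which are functions of $i/n$ of $C^m$ norm $O_\theta(1)$. This proves the assertion. Subtracting $u_n(i)/n$ gives it for sums over $c<i$ as well.

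Now take any integer $c\in[n/3,2n/3]$, and split $Z_n$ according to the number of indices which are at most $c$. By what has just been shown, each part is a left regular array evaluated at $c$ times a left regular array evaluated at $n-c$. Expanding the factors $h(c)$ and $h(n-c)$ gives, uniformly in $c$,
$$
Z_n=\sum_{r,l}n^{-r}(\log n)^lg_{rl\theta}(c/n)+O_\theta(n^{-m-1}),
$$
where the $g_{rl\theta}$ have norm $O_\theta(1)$ in $C^{m+1}[1/3,2/3]$. Let $\eta$ be smooth, supported in $(1/3,2/3)$, and of integral $1$. Multiply by $\eta(c/n)/n$ and sum over $c$. The Riemann sums of $\eta$ and $\eta g_{rl\theta}$ equal their integrals up to $O_\theta(n^{-m-1})$, since the Euler-Maclaurin boundary terms vanish. Hence $Z_n$ is expandable.

\step{7} Call a \emph{diagram} the expectation of a finite product of factors of the forms
$$
A_n(I_a,I_b),\quad B_n(J_a,J_b),\quad u_n(I_a),\quad u_n(J_a),\quad K_{n,z}(I_a,J_b;I_{a'},J_{b'}),
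$$
where the arrays $u_n$ are regular. Every diagram is expandable. So are $\mathcal D_{rn}(z)$ and $\ell_n(z)$.

We use induction on the number of factors $K_{n,z}$. If there are none, the expectation factors into one over the $I$'s and one over the $J$'s. Split each according to the ordering of its indices, ties included. For a fixed ordering, (\ref{eq:AB}) writes each $A_n$ or $B_n$ as a sum of regular arrays in single indices, and each tie gives a factor $1/n$. So Step 6 applies.

Otherwise fix $m$ and choose one factor $K_{n,z}$. With $w=2z\lambda_{jkn}$ and an integer $p$ to be chosen, write
$$
\frac w{1-w}=\sum_{a=1}^{p-1}w^a+\frac{w^p}{1-w}.
$$
The power $w^a$ contributes the kernel $\{2zn/(n-1)\}^aA_n^{(a)}B_n^{(a)}$, where the superscript denotes the $a$-fold iterated kernel for the uniform law. It thus gives an expandable multiple of a diagram with one factor $K_{n,z}$ fewer. The last piece gives
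$$
\sum_{j,k\ge1}\zeta_{jkn}(z)\,x_n(\theta,j,k),\qquad\zeta_{jkn}(z)=1(j,k<n)\frac{w^p}{1-w}.
$$
Here $x_n$ is the diagram in which the chosen factor is replaced by two factors $f_{jn}$ and two factors $e_{kn}$. By Step 5 and induction, $x_n$ is expandable with parameter $(\theta,j,k)$. Moreover $x_n$ does not depend on $p$.

By (\ref{eq:chi}) and Taylor's formula in $\varepsilon=1/n$, $\zeta_{jkn}$ is a polynomial of degree less than $m$ in $1/n$ plus a remainder. The coefficients, and $n^m$ times the remainder, are bounded by
$$
(2+|z|)^{C(p,m)}(jk)^{m-2p}.
$$
This holds also for $n\le\max(j,k)$. In that case $\zeta_{jkn}=0$, and the term of order $a<m$ in the polynomial is at most $(2+|z|)^C(jk)^{-2p}(k/n)^a$, where $(k/n)^a\le(jk/n)^m$.

The coefficients and the scaled remainder of $x_n$ at order $m+1$ grow at most like a power of $jk$ which is free of $p$. For $p$ large enough we may therefore multiply the two expansions and sum absolutely over $j,k$. This completes the induction.

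For $\ell_n$ use the same argument with
$$
-\log(1-w)=\sum_{a=1}^{p-1}\frac{w^a}a+\int_0^1\frac{w^p\tau^{p-1}}{1-\tau w}\,d\tau,
$$
noting that $\sum_{j,k<n}w^a=\{2zn/(n-1)\}^a\,\E A_n^{(a)}(I_1,I_1)B_n^{(a)}(J_1,J_1)$.

\step{8} The expansion in Theorem~\ref{th:cf} holds for some functions $Q_{rl}$.

Let $\ell=-\frac12\sum_{j,k}\log(1-2z\lambda_{jk})$, so that $M=e^\ell$. Uniformly in $j,k<n$,
$$
\lambda_{jkn}=(1+1/n)\lambda_{jk}+O(j^{-2}n^{-2}),\qquad\lambda_{jkn}\le C\lambda_{jk}.
$$
Also $\sum_{j,k<n}\lambda_{jkn}=\E B_n(J_1,J_1)=(1-n^{-2})/6$, while $\sum_{j,k}\lambda_{jk}=1/6$ and $\sum_{\max(j,k)\ge n}\lambda_{jk}^2=O(n^{-3})$. Separate the linear part of the logarithm and apply Taylor's formula to the rest. For fixed $z$ this gives
\begin{equation}\label{eq:ell}
\ell_n(z)=\ell(z)+\frac1{2n}\left(\int k_z\,d\omega-\frac z3\right)+O(n^{-2}).
\end{equation}
By Step 7 and uniqueness of coefficients, $\ell_n-\ell$ is expandable and is $O_\theta(1/n)$. On the imaginary axis $\ell$ and $\ell_n$ have nonpositive real parts, so
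$$
\Big|e^{\ell_n}-M\sum_{a=0}^m\frac{(\ell_n-\ell)^a}{a!}\Big|\le|\ell_n-\ell|^{m+1}=O_\theta(n^{-m-1}).
$$
Insert this and the expansions of Step 7 in (\ref{eq:diagrams}). We obtain the inequality of the theorem, with $Q_{rl}$ the coefficient of $n^{-r}(\log n)^l$ in the formal product
\begin{equation}\label{eq:formal}
\exp(\ell_n-\ell)\sum_{r\ge0}n^{-r}\mathcal D_{rn}.
\end{equation}

The coefficients of $\ell_n$ and $\mathcal D_{rn}$ have polynomial growth by definition. Taken in decreasing order of the scales $n^{-r}(\log n)^l$, each is a locally uniform limit of analytic functions which are real for real $z$. So the $Q_{rl}$ have these properties too. Setting $t=0$ in the inequality gives $Q_{rl}(0)=0$.

\step{9} Let $\mathcal D_1$ be the expression $\mathcal D_{1n}$ with $K_z$ in place of $K_{n,z}$ and integrals in place of averages. For fixed $z$ with $\Re z<1$,
\begin{equation}\label{eq:D12}
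\mathcal D_{1n}(z)=\mathcal D_1(z)+\frac{z^2\log n}{60n}+O(n^{-1}),\qquad\mathcal D_{2n}(z)=O(1).
\end{equation}

This will finish the proof. Indeed, summing over the pairings in (\ref{eq:P2}) shows that $\mathcal D_1$ is the right side of (\ref{eq:Q}) with $\int k_z-z/6$ replaced by $\frac12\int k_z$. (Each quartic form has three pairings. Of the fifteen pairings in $m_3^2$, nine give $k_zK_zk_z$ and six give $K_z^3$.) Then (\ref{eq:ell}), (\ref{eq:formal}) and (\ref{eq:D12}) give $d_1=0$, $d_2=1$, $Q_{10}=Q$ and $Q_{21}=z^2/60$.

The sequences in (\ref{eq:D12}) are expandable with analytic coefficients, and $\mathcal D_1$ is analytic. By Cauchy's formula and uniqueness of coefficients, it is enough to verify (\ref{eq:D12}) for each Taylor coefficient at $z=0$. Near $0$,
$$
K_{n,z}=\sum_{a\ge1}\left(\frac{2zn}{n-1}\right)^aA_n^{(a)}B_n^{(a)},\qquad K_z=\sum_{a\ge1}(2z)^aA^{(a)}B^{(a)}.
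$$
So each Taylor coefficient is a finite linear combination of products of a power of $n/(n-1)$, a graph average of $B_n$ and a graph average of $A_n$. By a graph average of $A_n$ we mean $\E\prod A_n(I_a,I_b)$, the product being over the edges of a finite multigraph with loops allowed.

Since $B$ is Lipschitz, (\ref{eq:AB}) shows that graph averages of $B_n$ equal the corresponding integrals up to $O(1/n)$. For $A_n$ put $\bar A_n(s,s')=A_n(\lceil ns\rceil,\lceil ns'\rceil)$. We have $h_n(i)=\log\{n/(i-1/2)\}+O(i^{-2}+n^{-1})$, and hence
\begin{gather}
|\bar A_n(s,s')|+|A(s,s')|\le C[1-\log\{s'(1-s')\}],\label{eq:a1}\\
|\bar A_n(s,s')-A(s,s')|\le\frac Cn\left(\frac1{s\vee s'}+\frac1{1-s\wedge s'}\right),\label{eq:a2}\\
A_n(i,i)=n\int_{(i-1)/n}^{i/n}A(s,s)\,ds+O\{n^{-1}+i^{-2}+(n+1-i)^{-2}\}.\label{eq:a3}
\end{gather}
By (\ref{eq:a1}) all graph averages are bounded, which proves the assertion about $\mathcal D_{2n}$.

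Suppose next that no vertex of the graph has two loops. We show that its average equals its integral up to $O(1/n)$. Start from the integral and replace $A$ by $\bar A_n$ on each edge which is not a loop. The right side of (\ref{eq:a2}) is $O(1/n)$ in $L^{3/2}([0,1]^2)$, so by (\ref{eq:a1}) and H\"older's inequality this costs $O(1/n)$. These edges are now constant on cells of side $1/n$, so each loop may be replaced exactly by its cell average. Finally replace the cell averages by $A_n(i,i)$, one at a time. The error in (\ref{eq:a3}) has mean $O(1/n)$. The integral of the remaining factors is bounded uniformly in $i$, because (\ref{eq:a1}) bounds each edge at that vertex in terms of its other end. This proves the claim.

In $\mathcal D_{1n}$ a vertex with two $A_n$ loops arises only from $(m_4-3m')/24$ in (\ref{eq:P2}), and only in the coefficient of $z^2$. The total contribution of these terms is
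$$
\frac{(2z)^2}{24}\left\{3\int B(u,u)^2du-3\Big(\int B(u,u)\,du\Big)^2-6\iint B^2+O(n^{-1})\right\}\E A_n(I_1,I_1)^2 .
$$
The expression in braces is $3/30-3/36-6/90+O(1/n)=-1/20+O(1/n)$.

It remains to evaluate the last factor. Reversing the order of summation gives $\sum_ih_n(i)=n-1$ and
$$
\sum_ih_n(i)^2=2(n-1)-\sum_{c<n}\frac1c,\qquad
\sum_ih_n(i)h_n(n+1-i)=2(n-1)-n\sum_{c<n}\frac1{c^2}.
$$
For the last identity, the sum of $1/(cc')$ over $c,c'<n$ with $c+c'\ge n$ equals $\sum_{c<n}c^{-2}$, by induction on $n$. Therefore
$$
\E A_n(I_1,I_1)^2=5-\frac{\pi^2}3-\frac{2\log n}n+O(n^{-1}),
$$
where $5-\pi^2/3=\int A(s,s)^2ds$. The logarithmic term in $\mathcal D_{1n}$ is thus $(-z^2/120)(-2n^{-1}\log n)$. This proves (\ref{eq:D12}) and Theorem~\ref{th:cf}.

\subsection*{Proof of Theorem~\ref{th:main}}

For $|x|\le1$,
$$
|M(x+\ii t)|\le M(x)\prod_{k\ge1}(1+t^2\lambda_{1k}^2)^{-1/4}\le C\exp(-\kappa|t|^{1/2}).
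$$
Hence $L$ is smooth with bounded derivatives. By Cauchy's estimates, $M(\ii t)Q_{rl}(\ii t)/t$ is a Schwartz function. So
$$
L_{rl}(x)=\frac1{2\pi}\int_{-\infty}^\infty e^{-\ii tx}\frac{M(\ii t)Q_{rl}(\ii t)}{-\ii t}\,dt
$$
is a real Schwartz function with $\int e^{\ii tx}dL_{rl}(x)=M(\ii t)Q_{rl}(\ii t)$. In particular $L_{21}=L''/60$.

Let $\Delta_n(t)$ be the left side of the inequality in Theorem~\ref{th:cf}. The derivative of $L_n^{[m]}$ is bounded uniformly in $n$, so Esseen's smoothing inequality \citep[Section XVI.3]{feller} gives
$$
\sup_x\left|P(\Wbar_n\le x)-L_n^{[m]}(x)\right|\le\frac1\pi\int_{|t|\le n^{m+1}}\frac{\Delta_n(t)}{|t|}\,dt+\frac C{n^{m+1}} .
$$
We split the integral in three.
\begin{enumerate}
\item For $|t|\le n^{-m-1}$ we have $\Delta_n(t)\le C|t|$, by (\ref{eq:moments}) and $Q_{rl}(0)=0$. The contribution is $O(n^{-m-1})$.
\item For $n^{-m-1}<|t|\le(\log n)^3$, Theorem~\ref{th:cf} bounds the contribution by $Cn^{-m-1/2}(\log n)^C$.
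\item For $(\log n)^3<|t|\le n^{m+1}$, Theorem~\ref{th:decay} and the bound on $M$ give $\Delta_n(t)\le C\exp\{-\kappa(\log n)^{3/2}\}$. The contribution is smaller than every power of $1/n$.
\end{enumerate}
The total is $o(n^{-m})$. Taking $m=2$ gives (\ref{eq:first}).

\subsection*{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop}}

The first part of the corollary follows from (\ref{eq:first}), because $Q'(0)=1/6$ shows that $L_{10}$ is not identically zero. The second is immediate from Theorem~\ref{th:main}; solutions exist since $L_n^{[m]}$ is continuous with limits $0$ and $1$. For the third take $m\ge\nu+1$. The probability is $L_n^{[m]}(x+\delta)-L_n^{[m]}(x)+o(\delta/n)$, and the derivative of $L_n^{[m]}$ is $L'+O(1/n)$ uniformly. The claim follows since $L''$ is bounded.

For the proposition, $nD(c,v)$ is an integer of modulus at most $n^2/4$. By (\ref{eq:rank}), each $W_n(c)$ takes at most $n^5$ values and $W_{\max}$ at most $n^6$. So the distribution function of $T$ has a jump of size at least $n^{-6}$, and its uniform distance from any continuous function is at least half of that.

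\end{document}
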